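# On the Choice of Penalty Law in Generalized Semi-Infinite Min-Max Problems: Sharp Iteration Bounds for the PPP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polak and Royset turn a generalized semi-infinite min-max problem into an ordinary one by minimizing over the multipliers and the penalty $e^\pi$ of an augmented Lagrangian. We determine how many iterations the Pironneau-Polak-Pshenichnyi (PPP) algorithm needs on this reformulation, in the worst case, to reach an $\epsilon$-stationary point. We assume bounded Lipschitz gradients, a convex compact index set, a Lipschitz condition on the perturbed inner problem, an objective that is bounded below, and exact solution of the subproblems. The number is $\exp(\Theta(\epsilon^{-2}))$. The lower bound holds with two design variables, a convex objective, and a strongly concave, nondegenerate inner problem. If $e^\pi$ is replaced by $(1+\pi/p)^p$, $p\ge1$, the number becomes $\Theta(\epsilon^{-(p+2)})$, without any assumption of stability of degree 2. For concave inner problems it drops to $\Theta(\epsilon^{-2})$ exactly when $p\le2$. On the whole class, no penalty law $c(\pi)$ with $0\le c'\le c$ brings the exponent below 3.

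## 1 Introduction

We are concerned with the generalized semi-infinite min-max problem

$$\mathbf P\qquad\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max\{\phi(x,y)\mid y\in Y,\ f(x,y)\le0\},\tag{1.1}$$

where $Y\subset\mathbb R^m$ is compact and $f$ takes values in $\mathbb R^r$. Superscripts index components, and subscripts index iterations.

Polak and Royset [10] use Rockafellar's augmented Lagrangian [12] to replace $\mathbf P$ by

$$\bar{\mathbf P}\qquad\min_{\bar x}\bar\psi(\bar x),\qquad\bar\psi(\bar x)\triangleq\max_{y\in Y}\bar\phi(\bar x,y),\tag{1.2a}$$

where $\bar x=(x,\eta,\pi)$,

$$\bar\phi(\bar x,y)\triangleq\phi(x,y)-\frac{\|(\eta+c(\pi)f(x,y))_+\|^2-\|\eta\|^2}{2c(\pi)},\tag{1.2b}$$

and $c(\pi)=e^\pi$. They show that the two problems are equivalent when the inner problem is stable of degree 2. The attraction of $\bar{\mathbf P}$ is that no rule for adjusting the penalty is needed, since a min-max algorithm adjusts it along with the other variables. In their first example they use the PPP algorithm [9]. They prefer $\pi$ to the penalty itself as a variable partly because they expect better conditioning.

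In this paper we find the price of this automatic adjustment, and how far it can be lowered. We consider the *penalty laws of order $p$*,

$$c(\pi)=(1+\pi/p)^p\quad(1\le p<\infty),\qquad c(\pi)=e^\pi\quad(p=\infty).\tag{1.3}$$

The case $p=1$ amounts to using the penalty itself as the variable. Table 1 gives the worst-case number of PPP iterations needed to satisfy the optimality condition of Rückmann and Shapiro [14] to within $\epsilon$.

*Table 1: Worst-case iteration counts under Assumption 2.1, for fixed algorithm parameters and sufficiently large $L$. The lower bounds use $n=2$, $r=1$ and $\eta_0\ge0$.*

| Order of the law | Concave inner problem | General inner problem |
|---|---|---|
| $1\le p\le2$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-(p+2)})$ |
| $2<p<\infty$ | $\Theta(\epsilon^{-(p+2)})$ | $\Theta(\epsilon^{-(p+2)})$ |
| $p=\infty$, as in [10] | $\exp(\Theta(\epsilon^{-2}))$ | $\exp(\Theta(\epsilon^{-2}))$ |

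Thus the choice set aside in [10] is exponentially better, in the worst case, than the one adopted. For concave inner problems the exponent jumps from 2 to more than 4 as $p$ passes 2. The lower bounds hold for every fixed scaling of $\eta$, which is the remedy proposed in [10] for slow convergence of the multiplier. We also show that no law with $0\le c'\le c$ achieves an exponent below 3 in the last column.

Earlier complexity results concern other ways of setting the penalty. For nonlinear programming, Birgin and Martínez [1] and Grapiglia and Yuan [4] analyze augmented Lagrangian methods in which the penalty is raised by tests. Tests also control the algorithm for $\mathbf P$ in [13]. Subgradient steps in the multiplier and the penalty together are studied in [2], for a single nonlinear program.

For min-max problems with coupled constraints and a concave inner problem, multipliers are treated as minimization variables in [5, 15]. Lu and Mei obtain $O(\epsilon^{-4}\log\epsilon^{-1})$ operations in the concave case [6] and $O(\epsilon^{-3.5}\log\epsilon^{-1})$ in the strongly concave case [7]. A single-loop method is given in [16]. These operation counts are not comparable with ours, because a PPP iteration involves global maximization over $Y$. We know of no previous upper or lower iteration bound for $\bar{\mathbf P}$.

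Our examples are in the tradition of the algorithm-specific slow examples of Cartis, Gould and Toint [3]. One design variable drifts, making the inner multiplier oscillate faster than $\eta$ can follow. The persistent error makes $e^{\pi_i}$ grow linearly in $i$. The other design variable then moves as if its step sizes were of order $1/i$. The slowness of such step sizes is familiar from stochastic approximation [8]; here the algorithm produces them itself.

Section 2 states the assumptions and the algorithm. Section 3 proves the upper bounds. Section 4 proves the lower bounds by means of two examples, and Section 5 concludes.

## 2 Penalty Laws and the PPP Algorithm

A *penalty law* is a continuously differentiable function $c$ on $[0,\infty)$ with $c(0)=1$ and $0\le c'\le c$. The law of order $p$ satisfies $c'=c^{1-1/p}$, with $1/\infty=0$. Let

$$v(x,u)\triangleq\max\{\phi(x,y)\mid y\in Y,\ f(x,y)\le u\},$$

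with value $-\infty$ if the constraints are inconsistent.

**Assumption 2.1.** For some $L\ge1$, the following hold.

(i) $Y$ is convex and compact, with diameter at most $L$. On $\mathbb R^n\times Y$, the function $f$ and the first derivatives of $\phi$ and $f$ are bounded by $L$, and these derivatives are $L$-Lipschitz.

(ii) For all $x$, all $u$, and all $u'$ with $\|u'\|\le1/L$, the value $v(x,u')$ is finite and

$$v(x,u)\le v(x,u')+L\|u-u'\|.\tag{2.1}$$

(iii) The starting point satisfies $\psi(x_0)-\inf\psi\le L$. □

Part (ii) is a uniform version of what the Mangasarian-Fromovitz condition at all feasible points gives for $x$ in a compact set [11]. It does not imply stability of degree 2, which requires a local $C^2$ majorant of $v(x,\cdot)$ that is exact at $0$.

We call the inner problem *concave* if $\phi(x,\cdot)$ is concave and each $f^k(x,\cdot)$ is convex, for every $x$. Then $v(x,\cdot)$ is concave, and stability of degree 2 does hold.

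**Definition 2.2.** Let $\mathcal L(x,y,\nu)\triangleq\phi(x,y)-\nu^Tf(x,y)$ and

$$R(x,y,\nu)\triangleq\max_{y'\in Y}\nabla_y\mathcal L^T(y'-y)+\|f_+\|+\sum_k\nu^k|f^k|+(\psi(x)-\phi)_+,\tag{2.2a}$$

with all functions evaluated at $(x,y,\nu)$. Let

$$\omega(x)\triangleq\inf\{\|\mathbb E\nabla_x\mathcal L(x,y,\nu)\|+\mathbb ER(x,y,\nu)\},\tag{2.2b}$$

where $\mathbb E$ ranges over averages with respect to finitely supported probability measures on $Y\times\mathbb R^r_+$. We call $x$ *$\epsilon$-stationary* if $\omega(x)\le\epsilon$. □

The residual $R$ vanishes exactly when $y$ is a global inner maximizer with multiplier $\nu$. Hence a measure giving the value zero in (2.2b) is a certificate for the condition of [14], stated as Theorem 3.5 in [10], with the normal cone to $Y$ in place of the multipliers for $Y$.

For $h=(h_x,h_\eta,h_\pi)$, let $\|h\|_\sigma^2\triangleq\|h_x\|^2+\sigma^{-2}\|h_\eta\|^2+h_\pi^2$. The parameter $\sigma$ is the scale factor for $\eta$ used in [10].

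**Algorithm 2.3** (PPP [9]). Fix $\alpha,\beta\in(0,1)$, $\delta,\sigma>0$, and $\bar x_0$ with $\pi_0\ge0$. For $i=0,1,\dots$, perform the following steps.

*Step 1.* Let $\ell(h,y)\triangleq\bar\phi(\bar x_i,y)+\nabla_{\bar x}\bar\phi(\bar x_i,y)^Th$. Compute the minimizer $h_i$ of

$$\max_{y\in Y}\ell(h,y)+\tfrac\delta2\|h\|_\sigma^2,\tag{2.3a}$$

and write the minimum value as $\bar\psi(\bar x_i)-\theta_i$.

*Step 2.* Set $\bar x_{i+1}=\bar x_i+\lambda_ih_i$, where $\lambda_i$ is the largest of $1,\beta,\beta^2,\dots$ for which

$$\bar\psi(\bar x_i+\lambda_ih_i)\le\bar\psi(\bar x_i)-\alpha\lambda_i\theta_i.\tag{2.3b}$$

□

We write $N(\epsilon)$ for the first $i$ with $\omega(x_i)\le\epsilon$, and set $c_i=c(\pi_i)$ and $c_i'=c'(\pi_i)$. We drop the index $i$ when discussing one iteration.

For fixed $\bar x$, define

$$q(u)\triangleq\eta^Tu+\tfrac c2\|u\|^2,\qquad u(y)\triangleq\max\{f(x,y),-\eta/c\},$$

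$$\nu(y)\triangleq\eta+cu(y)\ge0,\qquad\gamma(y)\triangleq\bar\psi(\bar x)-\bar\phi(\bar x,y)\ge0,$$

where the maximum is componentwise. The vector $u(y)$ minimizes $q$ over $\{u\ge f(x,y)\}$, and $\nu^kf^k=\nu^ku^k$. Therefore, with $u=u(y)$ and $\nu=\nu(y)$,

$$\bar\phi=\phi-q(u)=\mathcal L+\tfrac c2\|u\|^2,\qquad\bar\psi(\bar x)=\max_{u'}\{v(x,u')-q(u')\},\tag{2.4a}$$

$$\nabla_{(x,y)}\bar\phi=\nabla_{(x,y)}\mathcal L,\qquad\nabla_\eta\bar\phi=-u,\qquad\nabla_\pi\bar\phi=-\tfrac{c'}2\|u\|^2.\tag{2.4b}$$

By the optimality condition for the convex problem (2.3a), there is a finitely supported probability measure on the maximizers of $\ell(h_i,\cdot)$ such that, for $h=h_i$,

$$\delta h_x=-\mathbb E\nabla_x\mathcal L,\qquad\delta h_\eta=\sigma^2\mathbb Eu,\qquad\delta h_\pi=\tfrac{c'}2\mathbb E\|u\|^2,\tag{2.5a}$$

$$\theta=\mathbb E\gamma+\tfrac\delta2\|h\|^2_\sigma.\tag{2.5b}$$

From now on $\mathbb E$ refers to this measure. In particular, $\pi_i$ never decreases.

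By (2.1) and (2.4a), $\psi\le\bar\psi\le\psi+(L+\|\eta\|)^2/(2c)$. Summing (2.3b) gives, for every penalty law,

$$\alpha\sum_i\lambda_i\theta_i\le L+\tfrac12(L+\|\eta_0\|)^2.\tag{2.6}$$

## 3 Upper Bounds

In this section, Assumption 2.1 holds and the law has order $p\in[1,\infty]$. The letter $C$ denotes positive constants depending only on $L,r,p,\alpha,\beta,\delta,\sigma,\eta_0,\pi_0$.

**Lemma 3.1.** *For all $i$, we have $\|\eta_i\|\le C$, $\theta_i\le C$, $\|h_i\|\le C$ and $\lambda_i\ge1/C$. Consequently, $\sum_i\theta_i\le C$.*

*Proof.* Let $y\in Y$, $u=u(y)$ and $\|u'\|\le1/L$. Since $\phi(x,y)\le v(x,u)$, (2.1) and (2.4a) give

$$\gamma(y)\ge q(u)-q(u')-L\|u-u'\|.\tag{3.1a}$$

Taking $u'=0$, we obtain

$$\tfrac c2\|u\|^2\le(L+\|\eta\|)\|u\|+\gamma,\qquad\text{and hence}\qquad\|u\|^2\le\frac{4(L+\|\eta\|)^2}{c^2}+\frac{4\gamma}c.\tag{3.1b}$$

First we bound $\eta$. If $\|\eta\|\ge2L^3$, we take $u'=-\eta/(Lc\|\eta\|)$ in (3.1a) and find

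$$\gamma\ge\eta^Tu+\frac1c\Big(\frac{\|\eta\|}L-\frac{L^2}2-\frac32\Big)\ge\eta^Tu.$$

In such an iteration, (2.5a) and (2.5b) give

$$\|\eta_{i+1}\|^2-\|\eta_i\|^2\le2\sigma^2\lambda_i\theta_i/\delta.$$

In every iteration, $\|\eta_{i+1}-\eta_i\|^2\le2\sigma^2\lambda_i\theta_i/\delta$. Thus (2.6) implies $\|\eta_i\|\le C$.

At a maximizer $\hat y$ of $\bar\phi(\bar x,\cdot)$, (3.1b) gives $c\|u\|\le C$, so $\|\nabla_{\bar x}\bar\phi(\bar x,\hat y)\|\le C$. Bounding the maximum in (2.3a) below by $\ell(h,\hat y)$ yields $\theta\le C$. By (2.5b), $\|h\|^2\le C\theta\le C$.

It remains to bound the step size. Let $d=\lambda h$ with $0<\lambda\le1$, and mark quantities at $\bar x+d$ with a superscript $+$. Put $g=\frac L2\|d\|^2(1,\dots,1)\in\mathbb R^r$. For $\lambda\le1/C$ we have $\|g\|\le1/(2L)$. By (3.1b), there is a maximizer $u^+$ of $v(x^+,\cdot)-q^+$ with $c^+\|u^+\|\le C$. We claim that there are $y\in Y$ and $\tilde u$ such that

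$$\tilde u\ge f(x^+,y)+g,\qquad\bar\psi(\bar x^+)\le\phi(x^+,y)-q^+(\tilde u)+C\|d\|^2.\tag{3.1c}$$

If $\|u^+\|\le1/(2L)$, take $\tilde u=u^+$, let $y$ attain $v(x^+,u^+-g)$, and use (2.1). Otherwise $c^+\le C$. In that case take $\tilde u=u^++g$, let $y$ attain $v(x^+,u^+)$, and note that $q^+(\tilde u)-q^+(u^+)\le C\|g\|$. This proves the claim.

Evaluate $u$, $\nu$ and $\gamma$ at this $y$ and the old point $\bar x$. We have $\tilde u\ge f(x,y)+f_x(x,y)d_x$ and $\nu\ge0$. Completing the square gives

$$q^+(\tilde u)\ge\nu^T\tilde u-\frac{\|\nu-\eta^+\|^2}{2c^+}.$$

Hence (3.1c) implies

$$\bar\psi(\bar x^+)\le\mathcal L+\nabla_x\mathcal L^Td_x+\frac{\|cu-d_\eta\|^2}{2c^+}+C\|d\|^2.\tag{3.1d}$$

Since $0\le(1/c)''\le2/c$ and $d_\pi\ge0$,

$$1-d_\pi\le c/c^+\le\min\{1,\ 1-(c'/c)d_\pi+d_\pi^2\}.$$

Therefore,

$$\frac{\|cu-d_\eta\|^2}{2c^+}\le\tfrac c2\|u\|^2-u^Td_\eta-\tfrac{c'}2\|u\|^2d_\pi+c\|u\|^2d_\pi^2+\|d_\eta\|^2.$$

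By (3.1b), $c\|u\|^2\le C+4\gamma$. Using (2.4a) and (2.4b), we deduce from (3.1d) that

$$\bar\psi(\bar x^+)\le\ell(d,y)+C(1+\gamma)\|d\|^2.$$

Also, $\ell(d,y)=(1-\lambda)\bar\phi(\bar x,y)+\lambda\ell(h,y)\le\bar\psi(\bar x)-(1-\lambda)\gamma-\lambda\theta$. Since $\|h\|^2\le C\theta\le C$, we conclude that

$$\bar\psi(\bar x^+)-\bar\psi(\bar x)\le-(\lambda-C\lambda^2)\theta-(1-\lambda-C\lambda^2)\gamma.$$

Thus (2.3b) holds for all $\lambda\le1/C$. The last assertion follows from (2.6). □

Let $U_i\triangleq\mathbb E\|u\|^2$ at iteration $i$.

**Lemma 3.2.** *For all $i$, $\omega(x_i)^2\le C(c_i\theta_i+U_i)$.*

*Proof.* We use the distribution of $(y,\nu(y))$ in (2.2b). By (2.5a) and (2.5b), $\|\mathbb E\nabla_x\mathcal L\|\le C\sqrt\theta$.

Let $G$ be the first term of $R$. On $Y$, the map $\nu(\cdot)$ is bounded by $Cc$ and is $Cc$-Lipschitz. Hence $\nabla_y\bar\phi(\bar x,\cdot)$ is $Cc$-Lipschitz. Moving from $y$ toward a point $y'$ that attains $G$ gives

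$$\tau G-Cc\tau^2\le\gamma\qquad(0\le\tau\le1).$$

It follows that $G\le C(\sqrt{c\gamma}+\gamma)$. For the other terms, (2.4a) and (3.1b) give

$$\|f_+\|\le\|u\|,\qquad\sum_k\nu^k|f^k|\le C\|u\|+2\gamma,\qquad\psi-\phi\le\gamma-q(u)\le\gamma+C\|u\|.$$

Now take expectations, and use Jensen's inequality and $\mathbb E\gamma\le\theta\le C$. □

**Theorem 3.3.** *Suppose that Assumption 2.1 holds, the law has order $p$, and $0<\epsilon\le1$. Then the following hold.*

(a) *If $p<\infty$, then $N(\epsilon)\le C\epsilon^{-(p+2)}$.*

(b) *If $p=\infty$, then $N(\epsilon)\le\exp(C\epsilon^{-2})$.*

(c) *If $p\le2$ and the inner problem is concave, then $\sup_ic_i\le C$ and $N(\epsilon)\le C\epsilon^{-2}$.*

*Proof.* By (2.5a), (3.1b) and Lemma 3.1,

$$\pi_{i+1}-\pi_i=\frac{\lambda_ic_i'U_i}{2\delta}\le C,\qquad c_i^2U_i\le C(1+c_i\theta_i).\tag{3.2a}$$

In particular, $c_{i+1}\le Cc_i$. The function $b\triangleq c^{1+2/p}$ has derivative $(1+2/p)c^{1+1/p}$. Hence

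$$b_{i+1}-b_i\le Cc_i^2U_i\le C+C\theta_ib_i.$$

Since $\sum\theta_i\le C$, this yields

$$c_i^{1+2/p}\le C(i+1).\tag{3.2b}$$

Suppose that $\omega(x_i)>\epsilon$ for all $i<N$, where $N\ge1$. Because $c'\ge1$, we have $U_i\le C(\pi_{i+1}-\pi_i)$ and $\pi_N\le c_N$. Summing the inequality of Lemma 3.2 gives

$$N\epsilon^2\le Cc_N.\tag{3.2c}$$

Together with (3.2b), this proves Part (a).

For Part (b), we divide by $c_i$ before summing. Since

$$U_i/c_i\le C(\pi_{i+1}-\pi_i)e^{-2\pi_{i+1}},$$

we obtain $\epsilon^2\sum_{i<N}1/c_i\le C$. By (3.2b), $\log N\le C\epsilon^{-2}$.

For Part (c), the function $v(x,\cdot)-q$ is strongly concave with modulus $c$. If $\hat u$ is its maximizer, then $\gamma(y)\ge\frac c2\|u(y)-\hat u\|^2$. By (2.5a) and (2.5b),

$$U_i\le\|\mathbb Eu\|^2+\mathbb E\|u-\hat u\|^2\le C\theta_i.$$

For $p\le2$ we have $c'\le1+\pi$, so $1+\pi_{i+1}\le(1+C\theta_i)(1+\pi_i)$. Hence $\pi_i\le C$, and (3.2c) completes the proof. □

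## 4 Lower Bounds and Examples

In this section $r=1$ and $\eta_0\ge0$. The constants in $O(\cdot)$ depend only on $\delta$, $\sigma$ and $\eta_0$. We fix $\rho>0$ sufficiently small in terms of these three numbers, and put $Q=\rho^{-4}$.

Let $x=(z,\xi)\in\mathbb R^2$, with $z_0=0$, and let

$$Y=\{y\in\mathbb R^3\mid(y^1)^2+(y^2)^2\le4,\ |y^3|\le1\},\tag{4.1a}$$

$$f=y^1\cos z+y^2\sin z,\qquad s=-y^1\sin z+y^2\cos z,\tag{4.1b}$$

$$\phi(x,y)=\psi_1(z)+\psi_2(\xi)+a(\xi,y^3)f-\tfrac Q2\big(f^2+(s-1)^2\big).\tag{4.1c}$$

Thus $(f,s)$ are rotated coordinates on the disc, with $\partial f/\partial z=s$ and $\partial s/\partial z=-f$. The constraint $f\le0$ is a rotating half-plane.

The functions $a$, $\psi_1$, $\psi_2$ will be $C^\infty$ with bounded first and second derivatives. The last two will be convex and nonnegative. We also require

$$1\le a\le3,\qquad|a_\xi|\le1,\qquad|\psi_1'|,|\psi_2'|\le2\rho^3,\qquad\psi_1(0)\le1,\qquad\psi_1''\le1.\tag{4.1d}$$

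The positive constants $L$, $C$ and $\kappa$ may now depend on the algorithm parameters and on $p,\rho,a,\psi_2,\xi_0$, but not on $\psi_1$.

**Lemma 4.1.** *Problem (4.1) satisfies Assumption 2.1. Moreover, $\psi(x)=\psi_1(z)+\psi_2(\xi)$ and*

$$\omega(x)\ge\|\nabla\psi(x)\|/8.\tag{4.2}$$

*Proof.* On $\{f\le0\}$, the maximum of $\phi$ is attained at $(f,s)=(0,1)$. This gives the formula for $\psi$. Parts (i) and (iii) of Assumption 2.1 are clear.

For Part (ii), let $|u'|\le1$. A point with $u'<f\le u$ reaches $\{f=u'\}$ by moving a distance at most $4(u-u')$ toward $(f,s)=(-2,0)$. Since $\phi$ is Lipschitz, (2.1) follows.

Finally, let $y\in Y$ and $\nu\ge0$. The gradient of $\mathcal L$ in $(f,s)$ is $D=(a-\nu-Qf,\,-Q(s-1))$. The first term $G$ of $R$ satisfies

$$G\ge2\|D\|-D^T(f,s)\ge\|D\|-af+\nu f.$$

Since $1\le a\le3$, we get $\|D\|+|f|\le G+4f_++\nu|f|\le4R$. Now

$$\nabla_x\mathcal L-\nabla\psi=\big(D^T(s,-f),\ a_\xi f\big),$$

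whose norm is at most $2\|D\|+|f|\le8R$. Averaging proves (4.2). □

Next we locate the search direction. Let

$$\hat c\triangleq c+Q,\qquad w\triangleq\hat cf,\qquad\Delta\triangleq a-\eta.$$

**Lemma 4.2.** *Let $c$ be any penalty law, let $0\le\eta\le\max\{\eta_0,4\}$, and let $h=(h_z,h_\xi,h_\eta,h_\pi)$ minimize (2.3a). Then every maximizer of $\ell(h,\cdot)$ satisfies*

$$u=f,\qquad w=\Delta+O(\rho),\qquad\Delta^2\ge\max_{|y^3|\le1}\Delta^2-O(\rho).\tag{4.3a}$$

*Furthermore, $\hat ch_z^2\le C\theta$.*

*Proof.* Put $H=\hat ch_z$. First let $h$ be any point of the box

$$B\triangleq\{h\mid|H|\le\rho,\ \ |h_\xi|,|h_\eta|,|h_\pi|\le\rho^2\},$$

and maximize $\ell(h,\cdot)$ with $y^3$ fixed. We have

$$\partial\bar\phi/\partial z=\psi_1'+(a-\nu)s-Qf,\qquad\partial\bar\phi/\partial\xi=\psi_2'+a_\xi f.$$

Where $f<-\eta/c\le0$, the quantity $u$ is constant and $\nu=0$. There,

$$\partial\ell/\partial f=a-Qf-Qh_z+a_\xi h_\xi\ge1-\rho-\rho^2>0.$$

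Raising $f$ to $-\eta/c$ keeps the point in the disc. Hence the maximizers lie in $\{f\ge-\eta/c\}$, where $u=f$.

On that set, put $\zeta=s-1$, $\chi=c/\hat c\in(0,1)$ and $\ell_0=\psi+\nabla\psi^Th_x$. Then

$$\begin{aligned}\hat c(\ell-\ell_0)={}&(\Delta+a_\xi h_\xi-h_\eta)w-\tfrac12(1+c'h_\pi/\hat c)w^2\\&+H(\Delta-w)+H(\Delta-\chi w)\zeta-\tfrac12Q\hat c\,\zeta^2.\end{aligned}\tag{4.3b}$$

This quadratic in $(w,\zeta)$ is strictly concave. Its unconstrained maximizer solves

$$\zeta=\frac{H(\Delta-\chi w)}{Q\hat c},\qquad\Delta-w=H(1+\chi\zeta)-a_\xi h_\xi+h_\eta+\frac{c'}{\hat c}h_\pi w.\tag{4.3c}$$

Since $\Delta=O(1)$, it follows that

$$w=O(1),\qquad\zeta=O(\rho^9),\qquad\Delta-w=H+O(\rho^2).$$

This point lies inside the disc, and it satisfies

$$\eta+cf=(1-\chi)\eta+\chi(a+O(\rho))>0.$$

It is therefore the unique maximizer for the given $y^3$. The value of (4.3b) there is $\Delta^2/2+O(\rho)$. This proves (4.3a) for every $h\in B$.

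At each such maximizer, the gradient of $\ell(\cdot,y)+\frac\delta2\|\cdot\|_\sigma^2$ at $h$ is

$$\big(H+O(\rho^2),\ \ \delta h_\xi+O(\rho^3),\ \ \delta\sigma^{-2}h_\eta+O(\rho^4),\ \ \delta h_\pi+O(\rho^4)\big).$$

On each facet of $B$, the corresponding component has the sign of the outer normal. By the formula for directional derivatives of a max-function, (2.3a) decreases in the inward direction. Its minimizer over $B$ is thus interior, and by convexity it is the global minimizer.

Finally, (4.3b) with $h=0$ shows that $\gamma\ge(\Delta-w)^2/(2\hat c)$ on $\{f\ge-\eta/c\}$. By (4.3c), $H^2\le C((\Delta-w)^2+\|h\|^2)$ at every maximizer. Dividing by $\hat c$, averaging, and using (2.5b), we obtain $\hat ch_z^2\le C\theta$. □

By (2.5a) and Lemma 4.2,

$$\xi_{i+1}-\xi_i=-\frac{\lambda_i}\delta\Big(\psi_2'(\xi_i)+\frac{\mathbb E[a_\xi w]}{\hat c_i}\Big),\tag{4.4a}$$

$$\eta_{i+1}-\eta_i=\frac{\lambda_i\sigma^2\,\mathbb Ew}{\delta\hat c_i},\qquad\pi_{i+1}-\pi_i=\frac{\lambda_ic_i'\,\mathbb Ew^2}{2\delta\hat c_i^2}.\tag{4.4b}$$

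Thus $\eta_{i+1}$ is a convex combination of $\eta_i$ and $\eta_i+\mathbb Ew=\mathbb Ea+O(\rho)\in[0,4]$. By induction, Lemma 4.2 applies at every iteration. The Cauchy-Schwarz inequality and (2.6) now give

$$z_N^2\le\Big(\sum_{i<N}\frac{\lambda_i}{\hat c_i}\Big)\Big(C\sum_{i<N}\lambda_i\theta_i\Big)\le C\sum_{i<N}\frac{\lambda_i}{c_i}.\tag{4.5}$$

For the law of order $p$, the function $c^{1+2/p}$ is convex with derivative at least $c^{1+1/p}$. Also, $c/\hat c\ge1/(1+Q)$. Writing $w_i$ for $w$ at iteration $i$, we obtain from (4.4b) that

$$c_N^{1+2/p}\ge1+\frac1{2\delta(1+Q)^2}\sum_{i<N}\lambda_i\,\mathbb Ew_i^2.\tag{4.6}$$

We will use two choices of $\psi_1$. The first, for $\epsilon\le\rho^3/12$, is

$$\psi_1(z)=\rho^3\sqrt{1+(2-12\epsilon z/\rho^3)^2}.\tag{4.7a}$$

By (4.2), a point with $|z|\le\rho^3/(12\epsilon)$ is then not $\epsilon$-stationary.

The second does not depend on $\epsilon$. It equals $\rho^3/\log(3+z)$ for $z\ge0$, and is extended to a smooth convex function satisfying (4.1d). With this choice,

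$$\omega(x)\ge\frac{\rho^3}{8(3+|z|)\log^2(3+|z|)}.\tag{4.7b}$$

Since (4.5) implies $z_N^2\le CN$, the choice (4.7a) with $a=2$ and $\psi_2=0$ already gives $N(\epsilon)\ge\kappa\epsilon^{-2}$ for a concave inner problem. Thus Theorem 3.3(c) is sharp. The remaining bounds come from forcing the penalty to grow. Let $t_N\triangleq\sum_{i<N}\lambda_i\le N$.

**Lemma 4.3.** *Suppose that the law has order $p$ and that, for every admissible $\psi_1$ and all $N$,*

$$c_N^{1+2/p}\ge\kappa(1+t_N).\tag{4.8}$$

*Then $z_N^2\le CN^{2/(p+2)}$ if $p<\infty$, and $z_N^2\le C\log(1+N)$ if $p=\infty$. With the choice (4.7a), small $\epsilon$, and a possibly smaller $\kappa$,*

$$N(\epsilon)\ge\kappa\epsilon^{-(p+2)}\quad(p<\infty),\qquad N(\epsilon)\ge\exp(\kappa\epsilon^{-2})\quad(p=\infty).\tag{4.9}$$

*Proof.* Since $1+t\le2(1+t_i)$ on $[t_i,t_{i+1}]$, (4.5) and (4.8) give

$$z_N^2\le C\int_0^N(1+t)^{-1/(1+2/p)}\,dt.$$

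This proves the first assertion. For the second, note that $|z_N|>\rho^3/(12\epsilon)$ when $N=N(\epsilon)$. □

### 4.1 Example 1

Let $2<p\le\infty$. We delete the coordinate $y^3$ and set

$$a=2+\sin\xi,\qquad\psi_2(\xi)=\int_\xi^\infty V(\tau)\,d\tau,\qquad\xi_0=0,\tag{4.10a}$$

where

$$V(\xi)=\rho^3c(\xi/T)^{-1/2}\qquad(\xi\ge0).\tag{4.10b}$$

We extend $V$ to a smooth nonincreasing function on $\mathbb R$ that is at most $2\rho^3$ and is constant near $-\infty$. The constant $T\ge9$ is chosen below. The integral in (4.10a) is finite precisely because $p>2$.

For every $x$, the Hessian of $\phi(x,\cdot)$ is $-QI$, and $f$ is linear in $y$. The unique inner maximizer is interior to $Y$ and has multiplier $a\in[1,3]$. Thus linear independence, strict complementarity, second-order sufficiency and stability of degree 2 all hold, and $\psi$ is smooth and convex.

**Theorem 4.4.** *Let $2<p\le\infty$, fix the parameters of Algorithm 2.3, and let $\eta_0,\pi_0\ge0$. There are $T$, $L$ and $\kappa>0$ such that, for all small $\epsilon$, Example 1 with (4.7a) satisfies Assumption 2.1 and the lower bound (4.9). Its penalties tend to infinity.*

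*For $p=\infty$, the second choice of $\psi_1$ gives a single problem on which, for all large $i$,*

$$\omega(x_i)\ge\frac{\kappa}{\sqrt{\log i}\,(\log\log i)^2}.\tag{4.11}$$

*Proof.* Put $V_i=V(\xi_i)$. We show by induction that

$$\hat c_iV_i\ge1/(2\rho).\tag{4.12a}$$

Suppose that this holds for all $i<N$. The maximizer in Lemma 4.2 is now unique, and

$$w_i=2+\sin\xi_i-\eta_i+O(\rho).$$

By (4.4a), (4.4b) and (4.12a), for $i<N$,

$$\frac{\lambda_iV_i}{2\delta}\le\xi_{i+1}-\xi_i\le\frac{3\lambda_iV_i}{2\delta}\le1,\qquad|\eta_{i+1}-\eta_i|\le O(\rho)(\xi_{i+1}-\xi_i).\tag{4.12b}$$

Let $I\subset[0,\xi_N)$ be a half-open interval of length 9. It contains an interval of length 2 on which $\sin\xi\ge1/2$, and another on which $\sin\xi\le-1/2$. By (4.12b), $\eta_i$ varies by only $O(\rho)$ while $\xi_i\in I$. Hence $|w_i|\ge1/4$ for all iterates in one of these two subintervals.

The steps that start in that subinterval advance $\xi$ by at least 1 in total. By (4.12b), their step sizes sum to at least $2\delta/(3\max_IV)$. Since $c'\le c$ and $T\ge9$, we have $\max_IV\le2\min_IV$. Therefore,

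$$\sum_{i<N,\ \xi_i\in I}\lambda_iw_i^2\ge\frac{\delta}{24\max_IV}\ge\frac\delta{432}\int_I\frac{d\xi}{V(\xi)}.$$

If $\xi_N\ge9$, we can cover $[0,\xi_N)$ by such intervals so that no point lies in more than two of them. By (4.6),

$$c_N^{1+2/p}\ge\kappa_1J_N\quad\text{if }\xi_N\ge9,\qquad J_N\triangleq\int_0^{\xi_N}\frac{d\xi}{V(\xi)},\tag{4.12c}$$

where $\kappa_1=1/(1728(1+Q)^2)$. This constant does not depend on $T$. We choose $T\ge9$ so that $\kappa_1T/(4\rho^3)\ge Q^2$.

We now verify (4.12a) for $i=N$. If $\xi_N\le T$, then $V_N\ge\rho^3/2$ and $\hat c_N\ge\rho^{-4}$, as required. This includes the case $N=0$.

If $\xi_N>T$, put $W=c(\xi_N/T)\ge2$. Since

$$(c^{1/2+1/p})'=(\tfrac12+\tfrac1p)c^{1/2}\le c^{1/2},$$

we have

$$J_N\ge\frac T{\rho^3}\big(W^{1/2+1/p}-1\big)\ge\frac T{4\rho^3}W^{1/2+1/p}.$$

By (4.12c) and the choice of $T$, $c_N\ge QW^{1/2}$. Hence $c_NV_N\ge Q\rho^3=1/\rho$, which completes the induction.

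Since $V$ is nonincreasing, (4.12b) gives $t_N\le2\delta J_N$. If $\xi_N<9$, then $J_N\le C$. Otherwise (4.12c) applies. In both cases (4.8) holds.

Lemma 4.3 now gives (4.9) and, with (4.7b), also (4.11). Finally, $t_N\to\infty$ by Lemma 3.1, so $c_N\to\infty$. □

Together with Theorem 3.3(c), this shows that the law of order $p$ keeps the penalty bounded on all problems with a concave inner problem satisfying Assumption 2.1 if and only if $p\le2$.

In Example 1, $\psi$ does not attain its infimum. This is immaterial for (4.9). For given $\epsilon$, only finitely many iterates and trial points are involved. Beyond their range we may add to $\psi_2$ a smooth convex function with small positive limiting slope. Then $\psi$ has compact level sets, whose size depends on $\epsilon$.

### 4.2 Example 2

We now keep $y^3$ and set

$$a=2+A(\xi)y^3,\qquad A(\xi)=\frac{3-\tanh\xi}4,\qquad\psi_2(\xi)=\rho^3\sqrt{1+\xi^2},\qquad\xi_0=1.\tag{4.13}$$

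These data do not depend on the penalty law. For small $|u|$,

$$v(x,u)=\psi(x)+2u+A(\xi)|u|-Qu^2/2,$$

so the inner problem is not stable of degree 2.

**Theorem 4.5.** *Fix the parameters of Algorithm 2.3 and let $\eta_0,\pi_0\ge0$. Then the following hold.*

(a) *For every order $p\in[1,\infty]$ and all small $\epsilon$, Example 2 with (4.7a) satisfies (4.9).*

(b) *With the second choice of $\psi_1$, Example 2 is a single problem on which, for every penalty law and every $\mu<3$,*

$$\limsup_{\epsilon\to0}\epsilon^{\mu}N(\epsilon)=\infty.$$

*Proof.* We have $\max_{|y^3|\le1}|\Delta|=|2-\eta|+A\ge1/2$. By (4.3a), every maximizer of $\ell(h,\cdot)$ satisfies

$$|2-\eta+Ay^3|\ge|2-\eta|+A-O(\rho).$$

This forces $y^3\operatorname{sign}\Delta\ge1-O(\rho)$. Since $w=\Delta+O(\rho)$, we obtain

$$y^3w\ge1/4.\tag{4.14a}$$

In particular, $\mathbb Ew^2\ge1/16$. Thus (4.6) implies (4.8), and Part (a) follows from Lemma 4.3.

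For Part (b), we first show by induction that

$$\xi_i\ge1/\hat c_i.\tag{4.14b}$$

This holds for $i=0$. By (4.14a), $-\mathbb E[a_\xi w]\ge|A'(\xi_i)|/4$. The right side is nonnegative, and it is at least $1/40\ge\rho^3$ when $0\le\xi_i\le1$. Also, $\psi_2'(\xi)\le\rho^3\xi$ for $\xi\ge0$.

Put $\tau=\lambda_i\rho^3/\delta\le1/2$. If $\xi_i\ge1$, then (4.4a) gives $\xi_{i+1}\ge(1-\tau)\xi_i\ge1/2\ge1/\hat c_{i+1}$. If $\xi_i<1$, it gives

$$\xi_{i+1}\ge(1-\tau)\xi_i+\tau/\hat c_i\ge1/\hat c_i\ge1/\hat c_{i+1}.$$

This proves (4.14b). By (4.2),

$$\min_{i\le N}\omega(x_i)\ge\kappa/c_N.\tag{4.14c}$$

Suppose that Part (b) fails for some law and some $\mu$, which we may take in $(1,3)$. In the rest of the proof, constants may depend on this law and on $\mu$. Then

$$\min_{i\le N}\omega(x_i)\le CN^{-1/\mu}\qquad(N\ge1).$$

By (4.14c), $c_N\ge\kappa N^{1/\mu}$. By (4.5), $|z_i|\le CN^{(1-1/\mu)/2}$ for all $i\le N$. Now (4.7b) gives, for large $N$,

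$$\min_{i\le N}\omega(x_i)\ge\kappa N^{-(1-1/\mu)/2}(\log N)^{-2}.$$

Since $(1-1/\mu)/2<1/\mu$, this is a contradiction. □

**Remark 4.6.** The proofs of the bounds on $z_N$ use only $\lambda_i\in[0,1]$ and (2.3b). They therefore apply to any step size rule with these properties.

For each fixed $\epsilon$, the bounds (4.9) also persist, with a smaller $\kappa$, when the algorithm uses a sufficiently fine fixed grid in place of $Y$. (A fixed grid is used in the first example of [10].) Indeed, $\bar\psi$, $h$ and $\theta$ depend continuously on $\bar x$ and on the index set in the Hausdorff metric. Hence, as the mesh tends to zero, every limit point of the first $N$ iterates and step sizes is a run of the kind just described. □

## 5 Conclusions

We have determined the worst-case iteration count of the PPP algorithm on the augmented Lagrangian reformulation of $\mathbf P$, under Assumption 2.1, for the exponential penalty law and for all power laws of order at least one. The exponential law can require $\exp(\kappa\epsilon^{-2})$ iterations even when the inner problem is strongly concave and nondegenerate.

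Using the penalty itself as the variable preserves the freedom from penalty adjustment rules. It requires $O(\epsilon^{-2})$ iterations for concave inner problems and $O(\epsilon^{-3})$ in general, whether or not the inner problem is stable of degree 2. Neither exponent can be lowered by another law with $0\le c'\le c$.

The lower bounds concern PPP directions with step sizes at most one. They are not oracle lower bounds, and they do not cover outer approximation or variable metric methods.
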